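# A One-Lemma Proof of the Complexity of Adaptive Matrix-Free HSS Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do and Chen recently showed that a Hierarchically Semi-Separable (HSS) matrix can be compressed and factorized from matrix–vector products (matvecs), without prior knowledge of its ranks, at the asymptotic cost of a fixed-rank construction. We give a simpler proof of their complexity theorem. The proof measures work by node sizes rather than by detected ranks: a node of size $m$ reads $\mathcal O(m)$ sample columns to find its bases and spends $\mathcal O(m^2)$ flops per column. Summing this estimate over the tree gives every bound in the theorem. No analysis of basis growth or rank pruning is needed, and the two terms of the original flop count merge into one.

## 1 Introduction

Dense matrices such as Schur complements and kernel matrices can often be applied to a vector quickly, even when their entries are expensive to obtain. If their off-diagonal blocks have low numerical rank, a modest number of matvecs can determine an approximate factorization. The ranks are seldom available beforehand, so the construction must search for them, and this search should not dominate its cost.

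Do and Chen [2] give such a construction for the HSS format. Their main theorem [2, Theorem 4.5] bounds its matvecs, arithmetic, storage, and solve cost. For an $N\times N$ matrix with stored ranks at most $k$, it gives $\mathcal O(k)$ matvecs, $\mathcal O(Nk^2)$ further flops, and $\mathcal O(Nk)$ storage. It also treats ranks that vary with the level. We derive the whole theorem from one estimate at a single node. The only results we quote are the costs of dense matrix products and factorizations.

### 1.1 Existing Work

**Prescribed ranks.** Levitt and Martinsson [7] introduce block nullification and count $\mathcal O(k^3)$ flops at each of $\mathcal O(N/k)$ nodes. Yesypenko and Martinsson [11] combine this technique with elimination for $\mathcal H^2$ matrices. Li and Liu [8] draw separate samples at each level and use the same level-dependent node sizes as we do. Xia [10] analyzes HSS algorithms by summing local costs under level-dependent rank patterns.

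**Adaptive ranks.** Gorman et al. [4] enlarge HSS sketches in batches but also evaluate matrix entries. Bhatt et al. [1] give an adaptive matrix-free construction for a format without nested bases.

The closest work is the proof in [2], which is the only one we know for this theorem. It is elementary but has several stages. A lemma sums the increasing costs of the successive nullspace updates. The number of updates is then compared with the stored rank, by following the growth of the last node to converge and bounding what pruning can remove. Finally, the basis work and the sample work are totaled separately. Table 1 shows what replaces these stages.

**Table 1.** Ingredients of the two proofs.

| Quantity | Do and Chen [2] | This work |
|---|---|---|
| Length of a rank search | Tied to the stored rank through the growth and pruning rules | Read off from the stopping rule |
| Nullspace updates | Separate lemma with a batch-dependent cost | Same charge per column as every other step |
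| Number of columns | A formula, then a discussion for each rank model | One inequality |
| Total arithmetic | Two sums | One sum |

### 1.2 Contributions

**One charge per column.** The theorem assumes that node sizes are within a constant factor of the ranks. It therefore suffices to bound the work by the node size, which is fixed before a search begins. On that scale, every operation costs $\mathcal O(m^2)$ per column (Lemma 3.1). Spreading one-time costs over the columns is the usual accounting device of amortized analysis [9]. The storage count, the cost of carrying a column, and the level sums for the two-dimensional model are standard and also appear in [2].

**A slightly stronger statement.** With the batch-size cap used in [2], the first term of the original flop count can be dropped, and the constants do not depend on the batch size. The bounded-rank case also holds without the assumption, used in the original proof, that the leaf size is $\Theta(k)$.

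### 1.3 Organization and Notation

Section 2 describes the algorithm. Section 3 proves the theorem and then discusses the conventions for the batch size and the stopping rule. Section 4 concludes.

**Notation.** Matrices are real; complex arithmetic changes only the constants. The tree has levels $0,\dots,L$, with the root at level $0$. Each nonleaf node has $d$ children, where $d$ is fixed ($2$ or $4$ in [2]). Level $\ell$ has $N_\ell=d^\ell$ nodes of size $m_\ell$ and, for $\ell\ge1$, one stored rank $k_\ell$. A node passes $k_\ell$ *skeleton* coordinates to its parent and eliminates the remaining *redundant* ones, so

$$
m_L=N/N_L,\qquad 1\le k_\ell\le m_\ell,\qquad m_{\ell-1}=d\,k_\ell. \tag{1.1}
$$

Superscripts $s$ and $r$ select skeleton and redundant coordinates.

## 2 Background

This section records the dense operation counts we use and lists the operations of [2, Algorithms 4.1–4.3].

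### 2.1 Dense Operations

We use the following facts [3, Chapters 1, 3, and 5].

- Multiplying an $\alpha\times\beta$ matrix by a $\beta\times\delta$ matrix costs $\mathcal O(\alpha\beta\delta)$ flops.
- For $\alpha\ge\beta$, a thin QR factorization of an $\alpha\times\beta$ matrix costs $\mathcal O(\alpha\beta^2)$. So does a least-squares solve with this matrix and at most $\beta$ right-hand sides.
- A full QR or LU factorization with both dimensions $\mathcal O(m)$ costs $\mathcal O(m^3)$. A subsequent solve costs $\mathcal O(m^2)$.

### 2.2 The Adaptive Factorization

The algorithm maintains two sketches $Y=A\Omega$ and $Z=A^\top\Phi$ with Gaussian test matrices, and it processes the levels from the leaves to the root. Node $i$ at level $\ell$ holds blocks $\Omega_i,Y_i,\Phi_i,Z_i$ with $m_\ell$ rows. At a leaf, these are block rows of the four global matrices.

Columns are read in batches. The nominal batch size $b$ is capped at a quarter of the node size in [2, Section 4.5]. We use only that the batch size $b_\ell$ at level $\ell$ satisfies $1\le b_\ell\le m_\ell$, and Remark 3.3 removes this restriction.

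**Rank search.** The nodes of a level $\ell\ge1$ perform the following steps together. Write $m\equiv m_\ell$, and let $q$ be the number of columns read so far. The difference $q-m$ is the *trial rank*.

1. *Start.* Compute a QR factorization $\mathcal Q_1R$ of the transpose of the first $m$ columns of $\Omega_i$. Set $q=m$, and let the basis $U_i$ be empty.

2. *Read a batch.* Let $\Omega_{\rm add}$ be the next $b_\ell$ columns of $\Omega_i$. Apply $m$ Householder reflectors from the right to obtain
$$
W\equiv\begin{bmatrix}R^\top&\Omega_{\rm add}\\ \mathcal Q_1&0\\ 0&I\end{bmatrix}
\;\longmapsto\;
\begin{bmatrix}R_{\rm new}^\top&0\\ \mathcal Q_{1,\rm new}&Q_{\rm add}\end{bmatrix}.
$$
Here $W$ has $m+q+b_\ell$ rows, and reflector $j$ acts on column $j$ and the last $b_\ell$ columns. This is the classical QR row update [5, 6]. Replace $R$ and $\mathcal Q_1$, increase $q$ by $b_\ell$, and form
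$$
G\equiv Y_i(:,1\!:\!q)\,Q_{\rm add},\qquad E\equiv G-U_i(U_i^\top G).
$$
The Frobenius norms of these blocks, with their running and level-wide averages, decide whether the node passes and whether it grows. To grow, it appends the orthonormal factor of a thin QR factorization of $E$ to $U_i$.

3. *Stop or repeat.* If every node passes, go to Step 4. Otherwise, if the trial rank has reached $m$, store the level densely, with $k_\ell=m$. Otherwise, repeat Step 2. (Remark 3.4 discusses this dense fallback.)

4. *Finish.* Extend $U_i$ to the common width of the level by orthogonalizing the retained blocks $G$ against it, adding complementary directions if needed. Prune its last block $U_{\rm last}$ by sorting the $b_\ell$ row norms of $U_{\rm last}^\top G$. Complete $U_i$ to an $m\times m$ orthogonal matrix by a full QR factorization.

A second search, on $\Phi_i$ and $Z_i$, produces $V_i$.

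**Recovery.** Using all the columns present, the node solves

$$
\min_{X_i^{rs},\,X_i^{rr}}\ \bigl\|(U_i^\top Y_i)^r-\begin{bmatrix}X_i^{rs}&X_i^{rr}\end{bmatrix}V_i^\top\Omega_i\bigr\|_{\rm F}.
$$

The corresponding problem for the other sketch gives $X_i^{sr}$. The node stores $U_i$, $V_i$, $X_i^{rs}$, $X_i^{sr}$, and an LU factorization of $X_i^{rr}$. The root performs no search. It requires at least $1.1\,m_0$ columns, recovers its entire block by least squares, and factorizes it. As in [2], the blocks to be inverted are assumed nonsingular.

**Carrying.** A pair of columns $(\omega,y)$ passes from node $i$ to its parent as

$$
(V_i^\top\omega)^s,\qquad (U_i^\top y)^s-X_i^{sr}(X_i^{rr})^{-1}(U_i^\top y)^r. \tag{2.1}
$$

The parent stacks the outputs of its children. The other sketch uses the same rule with $U_i$ and $V_i$ exchanged and $X_i$ transposed.

Each level inherits all earlier columns. New columns are drawn only when these run out, and a draw exceeds the demand by at most one batch. Each new column takes one matvec and is carried up from the leaves.

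**Solve.** An upward pass applies the second map in (2.1) to the right-hand side and saves $y^r\equiv(U_i^\top y)^r$ at each node. After the root solve, a downward pass computes $x^r=(X_i^{rr})^{-1}(y^r-X_i^{rs}x^s)$ and applies $V_i$.

## 3 Complexity of the Adaptive Factorization

We first bound the work at one node and then sum over the tree. Let $p_\ell$ be the number of columns in the wider of the two sketches when level $\ell$ is completed. Then $p\equiv p_0$ bounds the number of matvecs with each of $A$ and $A^\top$.

### 3.1 The Cost at One Node

**Lemma 3.1.** *Let $0\le\ell\le L$ and $m\equiv m_\ell$.*

1. *The column count satisfies $p_\ell\le4\max_{j\ge\ell}m_j$.*
2. *A node at level $\ell$ spends $\mathcal O(m^2)$ flops per column. That is, it spends $\mathcal O(m^2p_\ell)$ until the level is completed, of which $\mathcal O(m^3)$ goes to its searches, and $\mathcal O(m^2)$ to carry each later column.*
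3. *The node stores $\mathcal O(m^2)$ factor entries and spends $\mathcal O(m^2)$ flops in a solve.*

*Proof.* By Step 3,

$$
q\le 2m\quad\text{whenever a batch begins.} \tag{3.1}
$$

A search therefore reads at most $3m$ columns, and the root also requires at most $3m$. Allowing for one spare batch, level $\ell$ never raises the column count above $4m$. This proves part 1.

In Step 2, the matrix $W$ has at most $4m$ rows, and each of the $m$ reflectors touches $b_\ell+1$ of its columns. The update thus costs $\mathcal O(m^2b_\ell)$. The products, norms, and thin QR factorization obey the same bound, because each has one dimension $b_\ell$ and all others at most $3m$. Hence Step 2 costs $\mathcal O(m^2)$ per column read. Steps 1 and 4 are dense operations with all dimensions $\mathcal O(m)$, and we charge their cost $\mathcal O(m^3)$ to the first $m$ columns. A search therefore costs $\mathcal O(m^2)$ per column read, and $\mathcal O(m^3)$ in all. Recovery, including the LU factorization, costs $\mathcal O(m^2p_\ell)$ because $p_\ell\ge m$.

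Finally, the node stores a bounded number of matrices with dimensions at most $m$. Carrying a column or performing a solve applies each of them, or its inverse through triangular substitution, a bounded number of times. This completes parts 2 and 3. ∎

### 3.2 Summation over the Tree

The next statement is [2, Theorem 4.5], with (3.3) added.

**Theorem 3.2.** *Suppose that $m_\ell=\mathcal O(k_\ell)$ for $1\le\ell\le L$, and let $S\equiv\sum_{\ell=1}^LN_\ell k_\ell^2$. Apart from the matvecs, the construction takes*

$$
\mathcal O\Bigl(\sum_{\ell=1}^LN_\ell(k_\ell+b)^3\Bigr)+\mathcal O(pS) \tag{3.2}
$$

*flops. The first term bounds the rank searches, and the second bounds all remaining work. The factor storage and the cost of one solve are $\mathcal O(S)$. Moreover,*

$$
p=\mathcal O\bigl(\max_\ell k_\ell\bigr),\qquad\text{and the total flop count is }\mathcal O(pS). \tag{3.3}
$$

*On the binary tree, the following hold.*

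*(a) If $k_\ell\le k$ at every level, then $p=\mathcal O(k)$, the construction takes $\mathcal O(Nk^2)$ flops, and the storage and solve cost are $\mathcal O(Nk)$. The last three quantities are $\mathcal O(N)$ when $k$ is bounded.*

*(b) If $k_\ell=\mathcal O(\sqrt{N/2^\ell})$, then $p=\mathcal O(\sqrt N)$, the construction takes $\mathcal O(N^{1.5}\log N)$ flops, and the storage and solve cost are $\mathcal O(N\log N)$. The work other than carrying columns is $\mathcal O(N^{1.5})$.*

*Proof.* Since $m_\ell=\mathcal O(k_\ell)$ and $m_0=dk_1$, the largest node size is $\mathcal O(\max_\ell k_\ell)$, and the squares of all node sizes sum to $\mathcal O(S)$. Lemma 3.1, summed over the nodes, now gives (3.2), (3.3), and the storage and solve bounds. It remains to evaluate these bounds. Put $n_\ell\equiv N/2^\ell$, so that $N_\ell=N/n_\ell$.

(a) By (1.1), $k_\ell\le m_\ell\le n_\ell$. Two geometric series give

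$$
S\le N\sum_{n_\ell\le k}n_\ell+N\sum_{n_\ell>k}\frac{k^2}{n_\ell}\le4Nk,
$$

and (3.3) gives the remaining claims.

(b) Every term of $S$ is $\mathcal O(N)$, so $S=\mathcal O(N\log N)$, and (3.3) gives the matvec and flop counts. By Lemma 3.1, $p_\ell=\mathcal O(\sqrt{n_\ell})$, so level $\ell$ has spent $\mathcal O(N\sqrt{n_\ell})$ flops when it is completed. These amounts sum to $\mathcal O(N^{1.5})$, and a completed level does nothing but carry columns. ∎

In [2], $p$ counts the columns of $\Omega$ alone. That count is at least $\max_\ell m_\ell$, so by Lemma 3.1 the two definitions agree within a factor of four.

### 3.3 Batch Size and Stopping Rule

The following remarks show that the conventions of Section 2.2 lose no case covered in [2].

**Remark 3.3 (Uncapped batches).** Suppose that a level uses $b>m_\ell$. By (3.1), each of its searches has a single batch. All dimensions in that search are $\mathcal O(b)$, so it costs $\mathcal O(b^3)$ per node, and (3.2) still holds. Part 1 of Lemma 3.1 holds with $\max(m_j,b)$ in place of $m_j$. Cases (a) and (b) are stated in [2] for fixed $b$, and for fixed $b$ these changes affect only the constants.

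**Remark 3.4 (The dense fallback).** According to [2, Section 4.4], a level that reaches the node dimension without passing is stored densely. Step 3 measures the progress of a level by its trial rank, and Theorem 3.2 then holds for every realization of the samples.

One could instead measure progress by the widest basis. Our proof uses the stopping rule only through (3.1), so it then applies to every run satisfying (3.1). This includes all runs covered by the original proof. That proof starts from $Jb_\ell\le k^{\rm pre}+b_\ell$, where $J$ is the number of batches and $k^{\rm pre}$ is the largest basis width before pruning. Since $k^{\rm pre}\le m$, the last batch of such a run begins at $q=m+(J-1)b_\ell\le2m$.

Do and Chen note that their inequality may fail if a node that has stopped growing fails a later test. The next example shows that this can happen, so some restriction is needed when the fallback looks only at basis widths. The example is not used in the proof.

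**Example 3.5.** Take $m_L=4$, $b=1$, $N=8n$ with $n$ a power of two, and a tolerance $0<\varepsilon<1$. Let $A$ be block diagonal with $n$ copies of

$$
\begin{bmatrix}I&P\\0&I\end{bmatrix},\qquad P\equiv\operatorname{diag}(1,1,0,0).
$$

In [2], a leaf passes if $\|E\|_{\rm F}\le\theta$ and grows if $\|E\|_{\rm F}>\theta/4$. Here $\theta$ is $\varepsilon$ times the larger of the root-mean-square values of $\|G\|_{\rm F}$ over its batches and over the level.

Every right leaf has $G=0$, so it always passes and never grows. At a left leaf $i$ with sibling $i'$, batch $t$ yields $g_{i,t}=P\Omega_{i'}Q_{\rm add}$. The successive vectors $Q_{\rm add}$, padded with zeros, are orthonormal and depend only on $\Omega_i$. The $g_{i,t}$ are therefore independent standard Gaussian vectors in $\operatorname{span}(e_1,e_2)$.

Number the left leaves $1,\dots,n$. For $t\le n+1$, suppose that $g_{i,t}=e_2$ if $t=i+1$ and $g_{i,t}=e_1$ otherwise. Then $\theta=\varepsilon$ at every left leaf. All left leaves fail at batch $1$, leaf $i$ fails at batch $i+1$, and all other residuals vanish. The comparisons at the left leaves are strict, so the same decisions occur for all nearby samples. With positive probability, the search thus continues beyond $N/8$ batches while no basis has more than two columns.

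## 4 Conclusions

We proved the complexity theorem of Do and Chen from a single local estimate: a node of size $m$ requests $\mathcal O(m)$ columns and spends $\mathcal O(m^2)$ flops on each column it receives. The bound for the construction is therefore the bound for one solve multiplied by the number of sample columns. The argument does not depend on the outcomes of the error tests, so it also covers other tolerances, freeze margins, and pruning budgets that retain the dense fallback. Like the original theorem, it bounds cost in terms of the stored ranks and makes no claim about the accuracy of the factorization.
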